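# Self-Triggered Boundary Control of Coupled 2×2 Linear Hyperbolic PDEs up to Unit Reflection, Where Periodic Event-Triggered Control Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of event-based boundary control with a minimum dwell time for $2\times2$ linear hyperbolic PDEs in canonical form. The plant is known exactly and has $C^2$ couplings, nonzero reflection coefficients $\rho,q$, round-trip time $\tau$, and anti-collocated sensing and actuation. For every dwell time, however large, and every $r\in(0,1/2)$, we construct an observer-based self-triggered control (STC) whose $L^2$ gain at time $t$ is $O(|\rho q|^{t/\tau})$. Each solution is $o(|\rho q|^{t/\tau})$, and data in $H^r$ gain a further factor $t^{-r}$. No rule with a dwell time and this gain has a better exponent. Consequently, the plant can be globally asymptotically stabilized with a dwell time if and only if $|\rho q|\le1$, even when it has infinitely many unstable eigenvalues. Periodic event-triggered control (PETC) is strictly weaker: some plants with $\rho q=1$ cannot be stabilized by PETC with any sampling period. For lossless plants and almost every period, the supremum of the decay exponents of stable PETC loops is $r/2$ if $\rho q=-1$ and $r/3$ if $\rho q=1$. We apply the results to linearized shallow water waves.

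## 1 Introduction

Water in a canal, gas in a pipe and torsion in a drill string are described near equilibrium by two coupled waves that travel in opposite directions. Their actuators are usually moved at isolated instants, separated by a minimum dwell time, and held in between. We ask which of these systems can be stabilized in this way, how fast, and whether the answer depends on how the instants are chosen.

### 1.1 Boundary control of hyperbolic PDEs

Lyapunov methods for boundary stabilization are presented in [1]. Backstepping [2] handles arbitrary in-domain couplings and provides observers that converge in finite time. A continuously varying input can also cancel the boundary reflection, so the product $\rho q$ of the reflection coefficients does not restrict stabilizability. It does restrict robustness to delays, which is lost when $|\rho q|>1$ [3].

### 1.2 Event-based control of linear coupled hyperbolic systems

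A held input cannot cancel the reflection. Sampled-data backstepping is analyzed in [4], and observer-based continuous-time event-triggered control (CETC) in [5]. Our starting point is the work of Somathilake, Rathnayake and Diagne [6]. They convert CETC into PETC and STC and show that all three converge exponentially when the reflections are small, $|\rho q|\le1/2$. Their dwell time is dictated by the design, and their STC is the most conservative of the three. Further designs appear in [7], [8], [9].

Unit reflection includes the wave equation. Its event-triggered damping is studied in [10]. The recent work [11] compares event-triggering with periodic sampling on a wave-like model, where sampling destabilizes some modes.

For well-posed linear systems, exponential stabilization by periodic sample-and-hold requires a finite-dimensional unstable part [12]. Fast sampling preserves strong or polynomial stability for certain Riesz-spectral systems with bounded control operator [13], [14]. We know of no result that identifies the exact range of $\rho q$ for asymptotic stabilization with a dwell time, or that separates what PETC and STC can achieve for these plants.

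### 1.3 Contributions

Let the couplings be $C^2$, let $\rho q\ne0$, and fix $r\in(0,1/2)$. We call a scheme *critically stable* if its state satisfies $\|z(t)\|\le C|\rho q|^{t/\tau}\|z^0\|$. It has *order* $\theta$ if, in addition, data in $H^r$ gain a factor $t^{-\theta r}$. We prove the following.

| Event times | Plants | Order |
|---|---|---|
| Any rule with a dwell time | all | at most $1$ |
| STC, with any dwell time | all | $1$ is attained |
| Confined to a prescribed set with a dwell time | all | at most $3/4$ |
| PETC | lossless, $\rho q=-1$ | at most $1/2$ |
| PETC | lossless, $\rho q=1$ | at most $1/3$ |

In the last two rows, every smaller order is attained for almost every period.

The exact condition for stabilization with a dwell time is therefore $|\rho q|\le1$ (Corollary 1). We also exhibit plants that STC stabilizes with an arbitrarily long dwell time and that PETC cannot stabilize with any period (Theorem 2).

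Several tools are borrowed. The observer is that of [2], [6]. Diophantine conditions are familiar from the control of strings [15]. Selecting one good outcome of an unbiased random construction is Maurey's empirical method [16], and one estimate is of large sieve type [17]. The main new ingredient is a train of long pulses whose positions depend on the state. It damps frequency $N$ in time $O(N)$ without a large transient.

***Organization of the paper:*** Section 2 formulates the problem and gives bounds valid for all triggering rules. Sections 3 and 4 treat PETC and STC. Section 5 contains the application, and Section 6 concludes.

***Notation:*** $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm, $|\varphi|_{\mathbb T}$ is the distance from $\varphi$ to $2\pi\mathbb Z$, and $\hat V(\mu)=\int_0^\infty e^{-\mu t}V(t)\,dt$. The constants $c,C>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the plant, the dwell time and fixed design parameters. They never depend on initial data, time or frequency. The letters $L,M,N$ denote powers of two.

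## 2 Preliminaries and problem formulation

For $x\in[0,\ell]$ and $t\ge0$, consider

$$\partial_tu=-\lambda_1\partial_xu+c_1(x)v,\qquad \partial_tv=\lambda_2\partial_xv+c_2(x)u,\tag{1}$$

$$u(0,t)=qv(0,t),\qquad v(\ell,t)=\rho u(\ell,t)+U(t),\tag{2}$$

with constants $\lambda_1,\lambda_2>0$. The state is $z=(u,v)$, its initial value is $z^0\in L^2$, and the measurement is $v(0,t)$.

**Assumption 1.** The coefficients are real, $c_1,c_2\in C^2[0,\ell]$, and $\rho q\neq0$.

This assumption is in force throughout. Put

$$\tau=\ell/\lambda_1+\ell/\lambda_2,\qquad \sigma=-\tau^{-1}\ln|\rho q|,$$

so that $e^{-\sigma t}=|\rho q|^{t/\tau}$. We choose the unit of time so that $\tau=2\pi$.

The plant is *lossless* if $|\rho q|=1$ and $\lambda_2c_1+q^2\lambda_1c_2=0$. In that case $\int(\lambda_2u^2+q^2\lambda_1v^2)\,dx$ is conserved when $U=0$.

**Definition 1.** A *scheme with dwell time $h>0$* assigns to each $z^0$ event times $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge h$, and a real input that is constant on each $[t_k,t_{k+1})$. It is a *PETC scheme* if all $t_k\in h\mathbb N$. It is an *output feedback STC scheme* if $U(t_k)$ and $t_{k+1}$ are computed from the measurements on $[0,t_k]$.

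General schemes and PETC schemes may use any information and any triggering function. For every scheme, the solution is unique and belongs to $C^0([0,\infty);L^2)$ [6].

**Definition 2.** A scheme is *critically stable* if

$$\|z(t)\|\le Ce^{-\sigma t}\|z^0\|\quad\text{for all } z^0 \text{ and } t\ge0.\tag{3}$$

It has *order $\theta$ on $H^r$* if it is critically stable and

$$\|z(t)\|\le Ce^{-\sigma t}(1+t)^{-\theta r}\|z^0\|_{H^r}.\tag{4}$$

It is *stabilizing* if $\sup_t\|z(t)\|\le C\|z^0\|$ and $z(t)\to0$ for every $z^0$.

Since the plant is linear, any Lyapunov stable scheme can be rescaled to have such a linear gain.

### 2.1 The observer and the modal form

The backstepping observer of [6, Section 2.1] uses only $v(0,t)$ and $U$. Its error is equivalent to a cascade of two transport equations with zero inflow, and so vanishes for $t\ge\tau$. After holding $U=0$ for a time at least $\tau$, the controller therefore knows the state. It also knows $z^0$, because the free evolution is invertible when $\rho q\ne0$.

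The next proposition collects standard spectral facts. It is proved in Appendix A.

**Proposition 1.** Let $\mathcal N$ be the set of $n$ with $|n|>n_0$, where $n\in\mathbb Z$ if $\rho q>0$ and $n\in\mathbb Z+\frac12$ if $\rho q<0$. For large $n_0$ there is an isomorphism from complex $L^2$ onto $\mathbb C^d\times\ell^2(\mathcal N)$ with the following properties. The image $w=(w_\flat,(w_n))$ of $e^{\sigma t}z(t)$ and the input $V=e^{\sigma t}U$ satisfy

$$\dot w_\flat=Aw_\flat+BV,\qquad \dot w_n=\mu_nw_n+V,\tag{5}$$

$$\mu_n=in+d_n,\qquad d_n=i\gamma/n+O(n^{-2}),\qquad\gamma\in\mathbb R.\tag{6}$$

Moreover:

(a) $A,B$ are real and $\mu_{-n}=\bar\mu_n$. Real states are those with $w_\flat$ real and $w_{-n}=\bar w_n$.

(b) The $\mu_n$ are distinct, satisfy $|\operatorname{Im}\mu_n|>1$, and are not eigenvalues of $A$. The system formed by $w_\flat$ and any finite set of the $w_n$ is controllable.

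(c) For $0\le r<1/2$, $\|z^0\|_{H^r}^2\asymp|w_\flat(0)|^2+\sum|n|^{2r}|w_n(0)|^2$.

(d) The functions $e^{-\mu_n\xi}$ form a Riesz sequence in $L^2(0,2\pi)$.

In particular $|\operatorname{Re}\mu_n|\lesssim n^{-2}$, although infinitely many real parts may be positive. We write $\omega_n=\operatorname{Im}\mu_n$, and $e^{\mu t}$ for the diagonal operator $(e^{\mu_nt})$.

For a held input, integration of (5) gives

$$e^{-\mu_nT}w_n(T)=w_n(0)+\frac1{\mu_n-\sigma}\sum_kJ_ke^{-\mu_nt_k}.\tag{7}$$

The sum runs over the jumps of $U\mathbf 1_{[0,T)}$, and $J_k$ is $e^{\sigma t_k}$ times the jump at $t_k$.

### 2.2 Limits of continuous-time event-triggered control (CETC)

**Lemma 1.** If $U$ has dwell time $h$ and $\sup_t\|w(t)\|\le C_0$, then $\sup_t|V(t)|\lesssim C_0$.

**Proof.** Fix $n$ and $h'\in(0,h]$ with $e^{(\mu_n-\sigma)h'}\ne1$. Each $t$ lies in an interval of length $h'$ on which $U$ is constant. By (5), this constant is a fixed linear combination of the values of $e^{-\sigma t}w_n$ at the two ends of the interval. ∎

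**Theorem 1.** Let $r\in(0,1/2)$, and consider a critically stable scheme with dwell time $h$.

(a) For every large $T$, some $z^0\ne0$ satisfies $\|z(T)\|\ge ce^{-\sigma T}\|z^0\|$. The order of the scheme on $H^r$ is at most $1$.

(b) If all event times lie in a set that is independent of $z^0$ and has gaps at least $h$, the order is at most $3/4$.

**Proof.** By Lemma 1, $|J_k|\lesssim\|z^0\|$.

(a) Let $z^{(n)}$ be the real state with $w_{\pm n}=1$ and all other coordinates zero. Then $\|z^{(n)}\|\asymp1$ and $\|z^{(n)}\|_{H^r}\asymp|n|^r$. For $T\le|n|$, the last term of (7) is $O((1+T)/|n|)$. Choose $|n|\asymp T$ so large that this term is at most $1/2$. Then $\|w(T)\|\gtrsim1$, and (4) requires $\theta\le1$.

(b) Fix a nonzero Lipschitz function $\chi$ supported in $[1,2]$. For $\xi\in[0,2\pi]$ and $n>0$, put $\phi_n=N^{-1/2}\chi(n/N)e^{in\xi}$. Take the real state with $w_\flat(0)=0$ and $w_n(0)=\bar\phi_n$ for $n>0$. Its $L^2$ and $H^r$ norms are comparable to $1$ and $N^r$. By (7),

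$$\sum_{n>0}\phi_ne^{-\mu_nT}w_n(T)=\|\phi\|^2+\sum_kJ_kG(t_k,\xi),$$

where

$$G(t,\xi)=\sum_{n>0}a_n(t)e^{in(\xi-t)},\qquad a_n(t)=\frac{\chi(n/N)e^{-d_nt}}{N^{1/2}(\mu_n-\sigma)}.$$

Let $t\le T$ and $N\le T\le N^2$. By (6), $\|a\|\lesssim N^{-1}$ and $\|(a_{n+1}-a_n)\|\lesssim TN^{-3}$. Split the integral below at $|\xi-t|_{\mathbb T}=T/N^2$, and apply the Cauchy–Schwarz inequality and Parseval's identity to each part. This gives

$$\int_0^{2\pi}|G(t,\xi)|\,d\xi\lesssim T^{1/2}N^{-2}.$$

There are $O(T)$ possible jump times, and they do not depend on $\xi$. Hence some $\xi$ satisfies $\sum_k|G(t_k,\xi)|\lesssim T^{3/2}N^{-2}$. For $T=cN^{4/3}$ with $c$ small, we obtain $\|w(T)\|\gtrsim1$. Thus $\theta\le3/4$. ∎

### 2.3 A convergence criterion

Fix $0<r<r'<\bar r<1/2$, and define

$$\langle n\rangle_N=\max\{1,|n|/N\},\qquad\|w\|_N^2=|w_\flat|^2+\sum_n\langle n\rangle_N^{2\bar r}|w_n|^2.$$

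These norms decrease with $N$. If $w$ is supported in $|n|\ge2N$, then $\|w\|_{2N}=2^{-\bar r}\|w\|_N$.

We shall use the following *short-input bound*. An input with $|V|\le a$, of bounded duration and with a bounded number of jumps, contributes $O(a/|n|)$ to $w_n$ by (7). Since $\bar r<1/2$, it contributes $O(a)$ in every norm $\|\cdot\|_N$.

Both of our designs begin with an initial phase of fixed duration, during which $\|z\|\lesssim\|z^0\|$. Stages indexed by $N=N_0,2N_0,\dots$ fill the remaining time. In stage $N$, the *free part* of $w$ is the uncontrolled evolution of the initial modes with $|n|\ge N$. The *active part* is the remainder. Let $\nu_N$ be the $\|\cdot\|_N$ norm of the active part at the start of stage $N$.

**Lemma 2.** Suppose that:

1. $\nu_{N_0}\lesssim|w_\flat(0)|+\|w(0)|_{|n|<N_0}\|$.
2. Stage $N$ ends by time $CN^{1/\theta}$, and modes grow by at most a fixed factor while they are free.
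3. The active part has norm $O(\nu_N)$ during stage $N$, and its $\|\cdot\|_{2N}$ norm at the end of the stage is at most $2^{-r'}\nu_N$.

Then (3) and (4) hold, and $e^{\sigma t}z(t)\to0$ for every $z^0\in L^2$.

**Proof.** Put

$$\mathcal K(N)^2=N^{-2r}|w_\flat(0)|^2+\sum_n\min\{1,|n|/N\}^{2r}|w_n(0)|^2.$$

The hypotheses give

$$\nu_{2N}\le2^{-r'}\nu_N+C\|w(0)|_{N\le|n|<2N}\|.$$

Since $r<r'$, iteration and the Cauchy–Schwarz inequality yield $\nu_N\lesssim\mathcal K(N)$. The free part obeys the same bound.

At a time $t$ in stage $N$, we therefore have $\|w(t)\|\lesssim\mathcal K(N)$ and $N\gtrsim(1+t)^\theta$. Finally, $\mathcal K(N)\lesssim\|z^0\|$, $\mathcal K(N)\to0$, and $\mathcal K(N)\lesssim N^{-r}\|z^0\|_{H^r}$. ∎

## 3 Periodic event-triggered control (PETC)

In this section $|\rho q|=1$, so $\sigma=0$ and $V=U$.

### 3.1 Modes that the sampling grid barely reaches

**Lemma 3.** Let $h>0$. Set $j=3$ if $\rho q=1$ and $0$ is an eigenvalue of the plant, and $j=2$ otherwise. For infinitely many $n$, there is a linear functional $Y$ of norm $O(1)$, with $Y(z^{(n)})=1$, such that

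$$\big|Y(z((k+1)h))-e^{\mu_nh}Y(z(kh))\big|\lesssim C_0|n|^{-j}\tag{8}$$

for all $k$, whenever $U$ switches only on $h\mathbb N$ and $\sup_t\|z(t)\|\le C_0$.

**Proof.** Put $\zeta_n=e^{\mu_nh}$ and $b_n=\int_0^he^{\mu_nt}dt$. For $Y=w_n-\beta w_m$, the difference in (8) equals

$$\beta(\zeta_n-\zeta_m)w_m(kh)+(b_n-\beta b_m)U(kh).\tag{9}$$

By Lemma 1, $|U|\lesssim C_0$.

Suppose first that $\rho q=1$, or that $h/\pi$ is irrational. Then $|nh|_{\mathbb T}\lesssim1/|n|$ for infinitely many $n\in\mathcal N$. For integers this is Dirichlet's theorem. For half-integers, let $2n$ be an odd denominator of a convergent of $h/4\pi$. There are infinitely many, since consecutive denominators are coprime.

For these $n$, (6) gives $|\zeta_n-1|\lesssim|n|^{-1}$ and $|b_n|\lesssim n^{-2}$. Taking $\beta=0$ proves the case $j=2$. If $0$ is an eigenvalue, there is a linear function $w_0$ of $w_\flat$ with $\dot w_0=U$ (Appendix A). Taking $m=0$ and $\beta=b_n/h$ makes (9) of size $O(C_0|n|^{-3})$.

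It remains to treat $\rho q=-1$ when $Qh\in2\pi\mathbb Z$ for a positive integer $Q$. Take large $n,m$ with $|n-m|=Q$, ordered so that $|b_n|\le|b_m|$. Choose $|\beta|\le1$ with $b_n=\beta b_m$. By (6), $|\zeta_n-\zeta_m|\lesssim n^{-2}$, which proves (8). ∎

**Theorem 2.** Let $\lambda_1=\lambda_2=\rho=q=1$ and $\ell=\pi$. For a nonzero real $\varphi\in C_c^\infty(0,\pi)$ and a sufficiently small $\varepsilon>0$, let

$$c_1=\frac{\varepsilon\varphi'}{1-\varepsilon\varphi'},\qquad c_2=\frac{\varepsilon\varphi''}{1+\varepsilon\varphi}.$$

Then no PETC scheme is stabilizing, whatever its period $h$. More precisely, for each $h$ there is a residual set of initial states for which every input switching on $h\mathbb N$ produces an unbounded solution.

**Proof.** The pair $(1+\varepsilon\varphi,\,1-\varepsilon\varphi')$ is a steady state, so $0$ is an eigenvalue. By (A.2) in the Appendix,

$$\operatorname{Re}\mu_n=\frac1{4\pi n^2}\int_0^\pi c_1'c_2\,dx+O(|n|^{-3}).$$

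The integral equals $\varepsilon^2\int(\varphi'')^2+O(\varepsilon^3)$, which is positive. Hence $|\zeta_n|-1\gtrsim n^{-2}$ for large $|n|$.

Let $S(C_0)$ be the set of initial states for which some input switching on $h\mathbb N$ gives $\sup_t\|z(t)\|\le C_0$. This set is convex and symmetric. It is closed, because Lemma 1 allows a diagonal extraction of the input values.

Suppose it has an interior point. Then it contains a ball about $0$, and after scaling all the $z^{(n)}$ lie in one set $S(C_1)$. Divide (8) by $|\zeta_n|^{k+1}$ and sum over $k$. Since $Y(z(kh))$ is bounded, we obtain

$$1=|Y(z^{(n)})|\lesssim\frac{C_1|n|^{-3}}{|\zeta_n|-1}\lesssim\frac{C_1}{|n|}.$$

This is false for large $|n|$. Each $S(C_0)$ is therefore nowhere dense, and Baire's theorem completes the proof. ∎

### 3.2 Convergence of lossless plants under PETC

**Theorem 3.** Let the plant be lossless and $r\in(0,1/2)$. Put $\theta^*=1/3$ if $\rho q=1$, and $\theta^*=1/2$ if $\rho q=-1$.

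(a) For every period $h$, a PETC scheme has order at most $\theta^*$ on $H^r$.

(b) For almost every $h$ and every $\theta\in(0,\theta^*)$, some stabilizing output feedback PETC scheme has order $\theta$ on $H^r$.

**Proof.** The generator is skew-adjoint for the conserved energy, so its eigenvalues are imaginary. They are simple, because an eigenfunction is determined by $v(0)$. Steady solutions of (1) with $u(0)=qv(0)$ satisfy $u=qv$ everywhere. Thus $0$ is an eigenvalue exactly when $\rho q=1$.

(a) Start from $z^{(n)}$. By (8), $|Y(z(kh))|\ge1/2$ for $k\le c|n|^{1/\theta^*}$. Hence $\theta\le\theta^*$.

(b) Diagonalize $A$, normalizing its coordinates as in (5). Give them extra labels $n$, with the convention $|n|=1$. Let $\mathcal M$ be the set of all modes with $|n|<2N$, and let $K=\lceil N^{1/\theta}\rceil$. For almost every $h$, all the numbers $g_n=\int_0^he^{-i\omega_nt}dt$ are nonzero. For $n\in\mathcal M$, define

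$$V_n=\frac1{Kg_n}\sum_{k=0}^{K-1}e^{i\omega_nkh}\mathbf 1_{[kh,(k+1)h)}.$$

Then $\hat V_n(i\omega_n)=1$. At grid times, the response of a mode $m\ne n$ is a geometric sum, bounded by a constant times

$$R_{mn}=\frac{|g_m|}{|g_n|}\,\Gamma_{mn},\qquad \Gamma_{mn}=\min\Big\{1,\frac1{K|(\omega_n-\omega_m)h|_{\mathbb T}}\Big\}.$$

For nonzero frequencies, $|g_n|\asymp|\omega_nh|_{\mathbb T}/|n|$. The triangle inequality for $|\cdot|_{\mathbb T}$ then gives

$$R_{mn}\lesssim\frac N{|m|}\Big(\Gamma_{mn}+\frac1{K|\omega_nh|_{\mathbb T}}\Big).$$

If $\omega_n=0$, then $R_{mn}\lesssim1/(K|m|)$. If $\omega_m=0$, then $R_{mn}\lesssim N/(K|\omega_nh|_{\mathbb T}^2)$.

Set

$$Z_N=1+\sum_{n\in\mathcal M,\ \omega_n\ne0}\frac1{|\omega_nh|_{\mathbb T}}+\sum_{n,m\in\mathcal M,\ n\neq m}\frac1{|m|\,|(\omega_n-\omega_m)h|_{\mathbb T}},$$

$$Z_N'=\sum_{n\in\mathcal M}\sum_{m\notin\mathcal M}(|m|/N)^{2\bar r-2}\,\Gamma_{mn}^2.$$

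The frequencies are uniformly separated. On a bounded interval of periods we therefore have, for $0<\beta<1$,

$$\int Z_N^\beta\,dh\lesssim N^{2-\beta},\qquad\int Z_N'\,dh\lesssim N^2/K.$$

Apply the Borel–Cantelli lemma along powers of two, with $\beta$ close to $1$. For almost every $h$, it gives $Z_N'\to0$ and $Z_N\lesssim N^{1+\varepsilon}$ for every $\varepsilon>0$. It suffices to consider countably many $\theta$. Consequently

$$\sum_{n\in\mathcal M}\sum_{m\ne n}\langle m\rangle_N^{2\bar r}R_{mn}^2\lesssim Z_N'+\frac{N^2Z_N^2}{K^2}+\mathbf 1_{\{\rho q=1\}}\frac{N^2Z_N^4}{K^2}\longrightarrow0.\tag{10}$$

In the initial phase, hold $U=0$ until a grid time after $\tau$. In stage $N$, apply the real input $-\sum_{n\in\mathcal M}w_nV_n$, where $w$ is the active part at the start of the stage. Its amplitude is $O(\nu_NNZ_N/K)$, which is $O(\nu_N)$.

By (10) and the short-input bound, the active part remains $O(\nu_N)$. At the end of the stage its $\|\cdot\|_{2N}$ norm is at most $(2^{-\bar r}+o(1))\nu_N$. Lemma 2 applies when $N_0$ is large. ∎

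## 4 Self-triggered control (STC)

We return to an arbitrary plant and fix any $h>0$.

The design rests on a stroboscopic effect. Consider two jumps separated by many round trips plus a small offset. On high modes they act like two jumps separated by the offset alone, so a long hold can imitate a narrow pulse. Low modes feel the whole hold, and some of them may grow. They must be kept bounded while the high modes are damped.

### 4.1 Design of the pulses

By Dirichlet's theorem, we can choose $\Theta\in4\pi\mathbb N$ with $\Theta\ge h$ and $|\Theta\operatorname{Im}\varsigma|_{\mathbb T}\le\pi/8$ for every eigenvalue $\varsigma$ of $A$.

We have $e^{\mu_m\Theta}=e^{d_m\Theta}\to1$. Also, a number other than $1$ is a $P$-th root of unity for at most one prime $P$. Hence, for every large prime $P$, each $e^{\mu_m\Theta}$ that is a $P$-th root of unity has argument in $[-\pi/32,\pi/32]$. Fix such a prime and put

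$$\Lambda=P\Theta,\qquad e_m=|1-e^{\mu_m\Lambda}|\lesssim1/|m|.$$

Let $\Sigma$ be the list consisting of:

- the number $\sigma$;
- the eigenvalues of $A$, with algebraic multiplicity;
- eight copies of $2\pi ij/\Lambda$ for each integer $j$ with $|j|\le P/64$.

We take $P$ so large that $|\Sigma|(\Theta+1)\le\Lambda/2$ and $\Lambda/2\ge h+2\pi$. For $\Delta\in[\Theta,\Theta+1]$, define

$$g(\mu)=\frac1{\mu-\sigma}\prod_{\varsigma\in\Sigma}\big(1-e^{(\varsigma-\mu)\Delta}\big).\tag{11}$$

With $s=\mu-\sigma$, the product is a real polynomial in $e^{-s\Delta}$ that vanishes at $1$. Hence $g=\hat p$, where $e^{-\sigma t}p(t)$ is a real step function supported in $[0,\Lambda/2]$ with jumps on $\Delta\mathbb N$. We call $p$ a *pulse*. Since $g(A)=0$, a completed pulse has no effect on $w_\flat$.

A *train* is a sum of multiples of translated pulses whose starting times are at least $\Lambda-2\pi$ apart. If $V$ is a real train, then $U=e^{-\sigma t}V$ has dwell time $h$.

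**Lemma 4.** For large $M_0$, define the bands $\mathcal B_{M_0}=\{n\in\mathcal N:|n|<2M_0\}$ and $\mathcal B_M=\{n\in\mathcal N:M\le|n|<2M\}$ for $M>M_0$. Each band has a pulse $p_M$ whose transform satisfies

$$|g_M(\mu_n)|\gtrsim1/M\qquad(n\in\mathcal B_M),\tag{12}$$

$$|g_M(\mu_m)|\lesssim|m|^{-1}\big(e_m+\min\{1,|m|/M\}\big)^8\qquad(m\in\mathcal N).\tag{13}$$

Moreover, $g_{M_0}(\mu_m)\ne0$ for all $m$.

**Proof.** For $M>M_0$, take $\Delta=\Theta+\pi/(2M)$. If $n\in\mathcal B_M$, then $|n\Delta|_{\mathbb T}\ge\pi/2$. For large $M_0$, every exponential in (11) then has argument at distance at least $\pi/4$ from $0$. This proves (12).

For each $m$ there is an integer $|j|\le P/64$ with

$$|1-e^{(2\pi ij/\Lambda-\mu_m)\Theta}|\lesssim e_m.$$

For large $|m|$, take $j=0$, since both sides are comparable to $|d_m|$. For each of the finitely many other $m$, the bound is trivial if $e_m>0$ and follows from the choice of $P$ if $e_m=0$.

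Replacing $\Theta$ by $\Delta$ changes the left side by $O(\min\{1,|m|/M\})$. This factor occurs eight times in (11), and the other factors of the product are bounded. This proves (13).

For $M=M_0$, choose $\Delta$ outside the countable set on which some $g(\mu_m)$ vanishes. For this single band, (12) and (13) hold with suitable constants. ∎

Let $\mathcal U_L=\{m\in\mathcal N:|m|<L,\ \operatorname{Re}\mu_m>0\}$. For a train $V$ supported in $[0,L^2]$, and for $0\le t\le L^2$, define

$$(\mathcal RV)_m(t)=\begin{cases}\displaystyle\int_0^te^{\mu_m(t-t')}V(t')\,dt',&m\notin\mathcal U_L,\\[2mm]\displaystyle-\int_t^\infty e^{\mu_m(t-t')}V(t')\,dt',&m\in\mathcal U_L.\end{cases}\tag{14}$$

Let $(\mathcal RV)_\flat$ be the response from zero initial data. Then $\mathcal RV$ solves (5). Its initial value is $-\hat V(\mu_m)$ on $\mathcal U_L$ and zero elsewhere. After the train, it vanishes on $\mathcal U_L$ and in the component $w_\flat$.

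By (6), all exponentials in (14) are bounded uniformly in $L$. At most one pulse is in progress at a given time, and the short-input bound controls its contribution. It will therefore suffice to estimate whole pulses and amplitudes.

### 4.2 Exact cancellation of the low growing modes

Put $\delta=(1-2\bar r)/8$. A vector $y$ is called real if $y_{-n}=\bar y_n$.

**Lemma 5.** For every large $L$, there are a time $T_L\lesssim L^{2-\delta}$ and a linear map $y\mapsto V_y$, from real vectors on $\mathcal U_L$ to real trains supported in $[0,T_L-h]$, such that

$$\hat V_y(\mu_m)=y_m\quad(m\in\mathcal U_L),\qquad\sup_{t\le L^2}\|\mathcal RV_y(t)\|_L\lesssim\|y\|.$$

**Proof.** *Step 1: one train for each band.* Fix a large $M_1$. For $M\ge M_1$, let $K=\lceil M^{2-\delta}\rceil$, and choose a spacing $D$ with $D-\Lambda\in[M^{-5/4},2M^{-5/4}]$.

Give the bands consecutive time windows of length $KD$, in increasing order of $M$. After each window leave an empty slot of length $\Lambda$. The window of $\mathcal B_M$ starts at a time $t^*_M\lesssim K$. For $n\in\mathcal B_M$, put

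$$V_n(t)=\frac1{Kg_M(\mu_n)}\sum_{k=0}^{K-1}e^{\mu_n(t^*_M+kD)}p_M(t-t^*_M-kD).$$

Then $\hat V_n(\mu_n)=1$. The exponentials here are bounded, so $\sum_{n\in\mathcal B_M}f_nV_n$ has amplitude $O(M^{3/2}\|f\|/K)$, which is $O(\|f\|)$.

Whole pulses of $V_n$ contribute $O(1)$ to the $n$-th coordinate in (14). For $m\ne n$ they contribute a geometric sum, bounded by a constant times

$$R_{mn}=M|g_M(\mu_m)|\min\Big\{1,\frac1{KG_{mn}}\Big\},\qquad G_{mn}=|1-e^{(\mu_n-\mu_m)D}|.$$

We claim that $D$ can be chosen so that

$$\sum_{n\in\mathcal B_M}\sum_{m\ne n}\langle m\rangle_M^{2\bar r}R_{mn}^2\lesssim M^{-\delta}.\tag{15}$$

There are three ranges of $m$.

- *$|m|\le M^{3/4}$.* Here $G_{mn}\ge c(e_m-CM^{-1/4})$. If $e_m\ge2CM^{-1/4}$, then (13) gives $R_{mn}\lesssim M/(K|m|)$. Otherwise (13) gives $R_{mn}\lesssim1/(M|m|)$, which implies the same bound. This range contributes $O(M^3/K^2)$.

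- *$M^{3/4}<|m|\le M^{5/4}/2$.* Here $|n-m|(D-\Lambda)\le2$. By (6), $|d_n-d_m|\lesssim|n-m|M^{-3/2}$. Hence $G_{mn}\gtrsim|n-m|M^{-5/4}$. Also $M|g_M(\mu_m)|\lesssim1$. This range contributes $O(M^{7/2}/K^2)$.

- *$|m|>M^{5/4}/2$.* Here $G_{mn}\gtrsim|(\omega_n-\omega_m)D|_{\mathbb T}$. As $D$ varies, this phase moves linearly through an interval whose length is bounded below. The mean over $D$ of the squared minimum in $R_{mn}$ is therefore $O(1/K)$. The mean contribution of the range is at most
$$\frac{CM}K\sum_{|m|>M^{5/4}/2}(|m|/M)^{2\bar r-2}\lesssim\frac{M^{2-2\delta}}K.$$

Since $\delta<1/8$, each contribution is $O(M^{-\delta})$. This proves (15).

*Step 2: exactness.* Let $\mathcal U=\bigcup_L\mathcal U_L$, and set $V_n=0$ for $|n|<M_1$. By (15), the matrix $(\hat V_n(\mu_m))_{m,n\in\mathcal U}$ has the form $I+\mathcal C$, with $\mathcal C$ Hilbert–Schmidt. Its range in $\ell^2(\mathcal U)$ is closed and has finite codimension.

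Consider an empty slot starting at time $t'$. A pulse $p_{M_0}(\cdot-t'-\xi)$, with $\xi\in[0,2\pi]$, produces the vector

$$\big(g_{M_0}(\mu_m)e^{-\mu_m(t'+\xi)}\big)_{m\in\mathcal U}.$$

By Lemma 4 and Proposition 1(d), only $0$ is orthogonal to these vectors for all $\xi$. One pulse in that slot can therefore lower any positive codimension by one. Using finitely many slots, we obtain a surjective operator $[I+\mathcal C,\ \mathcal E]$, where the columns of $\mathcal E$ correspond to the added pulses.

Let $\Pi_L$ be the projection onto $\mathcal U_L$. The operators $[I+\Pi_L\mathcal C\Pi_L,\ \Pi_L\mathcal E]$ converge in norm to this surjection. For large $L$, they have uniformly bounded right inverses.

If $y$ is supported in $\mathcal U_L$, so is the first component $f$ of its preimage. Let $V_y$ be the real part of $\sum f_nV_n$ plus the corresponding combination of added pulses. For real $y$, taking the real part preserves the equations $\hat V_y(\mu_m)=y_m$.

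Only bands with $M<L$ are used, so $T_L\lesssim L^{2-\delta}$. The bound on $\mathcal RV_y$ follows from the diagonal bound, the amplitude bound, and the summability of (15) over $M$. ∎

### 4.3 Design of the state-dependent event times

**Lemma 6.** Let $f$ be a real vector supported in $\mathcal B_M$. There is a random real train $W$, supported in $[0,T_M'-h]$ with $T'_M\asymp M$, such that

$$\mathbb E\,\hat W(\mu_n)=f_n\quad\text{for all }n\in\mathcal N.$$

If $T_M'\le L^2$, every outcome satisfies $\sup_{t\le L^2}\|\mathcal RW(t)\|_M\lesssim\|f\|$.

**Proof.** *Step 1: construction.* Let $K=\lceil\varepsilon M\rceil$ and $T_M'=K\Lambda$. Fix $\varepsilon$ so small that $K=1$ for $M=M_0$, and $|d_n|(K-1)\Lambda\le1/2$ on every band. Then $|\sum_{k<K}e^{-\mu_nk\Lambda}|\gtrsim K$ for $n\in\mathcal B_M$.

By (12) and Proposition 1(d), there is a real $F\in L^2(0,2\pi)$ with $\|F\|\lesssim\|f\|$ and

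$$g_M(\mu_n)\Big(\sum_{k<K}e^{-\mu_nk\Lambda}\Big)\int_0^{2\pi}F(\xi)e^{-\mu_n\xi}\,d\xi=f_n\qquad(n\in\mathcal N).\tag{16}$$

Outside the band we take the integral to be zero.

Write $F=F_+-F_-$ and $a_\pm=\int F_\pm\lesssim\|F\|$. Choose a sign at random and, independently, choose $\alpha$ uniformly in $[0,1)$. If $a_\pm=0$, put $W=0$. Otherwise let $\xi_k$ be the quantile of the density $F_\pm/a_\pm$ at level $\alpha+k/K$ modulo $1$, and put

$$W(t)=\pm2a_\pm\sum_{k=0}^{K-1}p_M(t-k\Lambda-\xi_k).$$

Given the sign, each $\xi_k$ has density $F_\pm/a_\pm$. Hence (16) gives the stated mean.

The sequence $(\xi_k)$ is nondecreasing except for one wrap-around, so its total variation is at most $4\pi$.

*Step 2: a counting estimate.* Divide $[0,2\pi]$ into $M$ equal cells. A cell $I$ contains $N_I\le1+Ka_\pm^{-1}\int_IF_\pm$ of the points $\xi_k$. By the Cauchy–Schwarz inequality,

$$a_\pm^2\sum_IN_I^2\lesssim M\|F\|^2.$$

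Let $E_j(m)=\sum_{k<j}e^{-\mu_m\xi_k}$ for $0\le j\le K$. For any set $\mathcal W$ of at most $M$ consecutive frequencies, we claim that

$$a_\pm^2\sum_{m\in\mathcal W}|E_j(m)|^2\lesssim M^2\|F\|^2.\tag{17}$$

Indeed, majorize the indicator of $\mathcal W$ by a triangular weight. For coefficients $|\beta_k|\le1$, the bound on the Fejér kernel gives

$$\sum_{m\in\mathcal W}\Big|\sum_k\beta_ke^{-im\xi_k}\Big|^2\lesssim\sum_{k,k'}\frac M{1+M^2|\xi_k-\xi_{k'}|_{\mathbb T}^2}\lesssim M\sum_IN_I^2.$$

Expanding $e^{-d_m\xi_k}$ in its power series now proves (17).

*Step 3: the response.* At time $t$, whole pulses contribute $\pm2a_\pm g_M(\mu_m)S_m$ to (14), where

$$S_m=\sum_ke^{\mu_m(t-k\Lambda)}\,e^{-\mu_m\xi_k}.$$

The sum runs over the completed pulses if $m\notin\mathcal U_L$, and over the future pulses if $m\in\mathcal U_L$. In both cases the first factor is a bounded geometric sequence. We sum by parts in two ways.

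The partial sums of the first factor are $O(1/e_m)$, and the second factor has variation $O(|m|)$. Hence

$$e_m|S_m|\lesssim|m|.$$

The increments of the first factor are $O(1/|m|)$. Hence also

$$|S_m|\lesssim\sum_{j\in\mathcal J}|E_j(m)|+\frac1{|m|}\sum_{j\le K}|E_j(m)|,$$

where $\mathcal J$ consists of at most four endpoint indices and depends on $t$ but not on $m$.

Insert the first bound in the $e_m$ term of (13), and the second in the other term. This gives

$$|g_M(\mu_m)S_m|\lesssim|m|^{-7}+\frac1{M\langle m\rangle_M}\Big(\sum_{j\in\mathcal J}|E_j(m)|+\frac1K\sum_{j\le K}|E_j(m)|\Big).$$

Apply Minkowski's inequality, and then (17) on the successive frequency windows $lM\le|m|<(l+1)M$. The squared $\|\cdot\|_M$ norm of the contribution is at most

$$Ca_\pm^2+C\|F\|^2\sum_{l\ge0}(1+l)^{2\bar r-2}\lesssim\|f\|^2.$$

The amplitude is $O(a_\pm)$, which completes the proof. ∎

### 4.4 Convergence of the closed-loop system under STC

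**Theorem 4.** Under Assumption 1, let $h>0$ and $r\in(0,1/2)$ be arbitrary. There is an output feedback STC scheme with dwell time $h$ such that, for every $z^0\in L^2$,

$$\|z(t)\|\le C|\rho q|^{t/\tau}\|z^0\|,\qquad|\rho q|^{-t/\tau}\|z(t)\|\to0.$$

For every $z^0\in H^r$, it also satisfies

$$\|z(t)\|\le C|\rho q|^{t/\tau}(1+t)^{-r}\|z^0\|_{H^r}.$$

**Proof.** We verify Lemma 2 with $\theta=1$. Let $L=L(N)$ be the largest power of two not exceeding $N^{1/(2-\delta/2)}$. For large $N$,

$$N/L^2\to0,\qquad L(2N)\le N,\qquad\sum_{M_0\le M\le N}(T_L+T_M')\lesssim N.\tag{18}$$

Below, $w$ denotes the active part. We arrange that, at the start of stage $N$ and after each damping step, $w_\flat=0$ and $w$ vanishes on $\mathcal U_{L(N)}$.

*Initial phase.* Hold $U=0$ until time $\max\{h,\tau\}$. Then steer $w_\flat$ and the modes $|n|<N_0$ to zero with finitely many holds of a common length $h'\ge h$, and pause for time $h$.

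This is possible by Proposition 1(b), since sampling preserves controllability for all $h'$ outside a discrete set. The input is linear in those coordinates of $z^0$. The short-input bound gives condition 1 of Lemma 2.

*One damping step.* Fix $M\le N$ and $\vartheta\in(0,1]$, and measure time from the start of the step. Put $T=T_L+T_M'$ and $\tilde w=e^{\mu T}w$. Let $W$ be the train of Lemma 6 for

$$f=-\vartheta\,(e^{\mu T_L}w)|_{\mathcal B_M}.$$

Define

$$y_m=-e^{-\mu_mT_L}\hat W(\mu_m)\quad(m\in\mathcal U_L),\qquad V=V_y+W(\cdot-T_L).$$

Then $\|y\|\le\|\mathcal RW(0)\|\lesssim\|f\|$. Also $\mathbb Ey=0$, because $f$ vanishes on $\mathcal U_L$.

Since $\hat V(\mu_m)=0$ on $\mathcal U_L$, we have $\mathcal RV(0)=0$. The active part at time $t$ is therefore $e^{\mu t}w+\mathcal RV(t)$. At time $T$ it again vanishes on $\mathcal U_L$ and in $w_\flat$.

Lemmas 5 and 6, with the linearity of $y\mapsto V_y$, give

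$$\mathbb E\,\mathcal RV(T)=-\vartheta\,\tilde w|_{\mathcal B_M},\qquad\sup_{t\le T}\|\mathcal RV(t)\|_N\lesssim\|f\|\asymp\vartheta\|\tilde w|_{\mathcal B_M}\|.$$

Consequently

$$\mathbb E\|\tilde w+\mathcal RV(T)\|_N^2\le\|\tilde w\|_N^2-(2\vartheta-C\vartheta^2)\|\tilde w|_{\mathcal B_M}\|^2.$$

Fix $\vartheta\le1/C$. The controller applies an outcome for which the squared norm does not exceed its mean, so the resulting rule is deterministic. On the support of $w$ we have $\operatorname{Re}\mu_n\le C/L^2$. Hence

$$\|w(T)\|_N^2\le e^{CT/L^2}\big(\|w\|_N^2-\vartheta\|w|_{\mathcal B_M}\|^2\big).\tag{19}$$

*Stage $N$.* Fix a small $\eta>0$. As long as $\|w|_{|n|<2N}\|>\eta\nu_N$, perform a damping step on the band $M\le N$ that maximizes

$$\frac{\|w|_{\mathcal B_M}\|^2}{T_L+T_M'}.$$

By (18), this maximum is at least $c\eta^2\nu_N^2/N$.

Now measure time from the start of the stage. By (19), while $t\le L^2$, a step of duration $T$ lowers $e^{-Ct/L^2}\|w(t)\|_N^2$ by at least $c\eta^2\nu_N^2T/N$. The steps therefore stop within time $CN/\eta^2$, which is $o(L^2)$. At that moment,

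$$\|w|_{|n|<2N}\|\le\eta\nu_N,\qquad\|w\|_N\le(1+o(1))\nu_N.$$

Finish the stage by applying Lemma 5 at level $L'=L(2N)$, with $y=-w|_{\mathcal U_{L'}}$. The active part is then $\mathcal RV_y$ plus the free evolution of its components outside $\mathcal U_{L'}$. It ends with $w_\flat=0$, vanishes on $\mathcal U_{L'}$, and satisfies

$$\|w\|_{2N}\le\big(2^{-\bar r}+C\eta+o(1)\big)\nu_N.$$

Here $C$ does not depend on $\eta$. Choose $\eta$ small, and then $N_0$ large, so that the bracket is at most $2^{-r'}$. The active part is $O(\nu_N)$ throughout the stage, so condition 3 holds. The modes that next become active have $|n|\ge N\ge L'$, so the vanishing on $\mathcal U_{L'}$ is preserved.

Stage $N$ ends by time $O(N)$. Up to that time, a free mode has grown by at most $\exp(CN/n^2)=O(1)$. Thus condition 2 holds, and Lemma 2 gives the three estimates.

Finally, each train is computed before it starts, from the observer state and the stored $z^0$. The next event time is therefore known at every event. All jumps are at least $h$ apart. ∎

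**Corollary 1.** Under Assumption 1, the following are equivalent:

1. $|\rho q|\le1$.
2. Some scheme with a positive dwell time is stabilizing.
3. For every $h>0$, some output feedback STC scheme with dwell time $h$ is stabilizing.

**Proof.** Theorem 4 shows that 1 implies 3, and 3 implies 2.

Suppose $|\rho q|>1$, so $\sigma<0$. A stabilizing scheme would satisfy $e^{\sigma t}\|z(t)\|\le Ce^{\sigma t}\|z^0\|$. It would be critically stable and would contradict Theorem 1(a). ∎

In particular, STC with any dwell time stabilizes the plants of Theorem 2. These plants have infinitely many unstable eigenvalues and admit no stabilizing PETC.

## 5 Boundary control of shallow water wave equations

***Motivation.*** A pool that is closed at one end and served by a pump at the other reflects waves completely. Quadratic friction disappears on linearization about rest, so this basic configuration has unit reflection.

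Let the rest depth $H\in C^3[0,\ell]$ be positive. The level deviation $\tilde H$ and the discharge $Q$ satisfy the linearized Saint-Venant equations

$$\partial_t\tilde H+\partial_xQ=0,\qquad\partial_tQ+\mathsf c^2\partial_x\tilde H=0,\qquad Q(0,t)=0,$$

where $\mathsf c(x)=\sqrt{gH(x)}$ and $g$ is the acceleration of gravity. The pump sets $Q(\ell,t)$, and the level at $x=0$ is measured. Define

$$\bar x=\int_0^x\frac{dx'}{\mathsf c(x')},\qquad u=\sqrt{\mathsf c}\,\tilde H+\frac Q{\sqrt{\mathsf c}},\qquad v=\sqrt{\mathsf c}\,\tilde H-\frac Q{\sqrt{\mathsf c}}.$$

In the variable $\bar x$, the model takes the form (1), (2), with

$$\lambda_1=\lambda_2=\rho=q=1,\qquad c_1=-c_2=\frac{\partial_{\bar x}\mathsf c}{2\mathsf c},\qquad U=-\frac{2Q(\ell,t)}{\sqrt{\mathsf c(\ell)}}.$$

This plant is lossless, so Theorems 1, 3 and 4 give the following.

**Corollary 2.** Let $r\in(0,1/2)$. For any minimum time between pump adjustments, output feedback STC stabilizes the linearized pool, with decay $t^{-r}$ on $H^r$. This exponent is optimal among stable schemes with a dwell time. A stable PETC scheme has exponent at most $r/3$, and every smaller exponent is attained for almost every period.

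The linearized canal with friction and a sluice gate studied in [6] also satisfies Assumption 1 whenever its gate reflection is nonzero. For that canal, Theorem 4 attains the optimal rate $|\rho q|^{t/\tau}t^{-r}$ on $H^r$ with any prescribed dwell time.

## 6 Concluding remarks

For $C^2$ couplings and nonzero reflections, a dwell time is compatible with stabilization exactly when $|\rho q|\le1$. Within the class of critically stable schemes, announcing the next event in advance costs nothing in the order of convergence. Confining events to a fixed grid always lowers the order, and at unit reflection it can prevent stabilization altogether.

The results describe what is achievable with an exact model. The STC cancels growing modes by planning over increasingly long intervals, and it needs increasingly precise timing. We make no claim of robustness, and the constants depend on $h$. The optimal exponents for $r\ge1/2$ and the sharpness of the bound $3/4$ remain open.

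## Appendix A. Spectral properties

**Proof of Proposition 1.** Since $\rho q\ne0$, the uncontrolled plant generates a group, and its eigenvalues lie in a vertical strip. Put $\xi=\tau x/\ell$ and $(X,Y)=e^{-sx/\lambda_2}(u,v)$. The eigenvalue equation becomes

$$X'=-sX+aY,\qquad Y'=-bX,\qquad a=\frac{\ell c_1}{\tau\lambda_1},\quad b=\frac{\ell c_2}{\tau\lambda_2}.$$

The ratios $X/Y$ and $Y/X$ obey the Riccati equations

$$R_1'=-sR_1+a+bR_1^2,\qquad R_2'=sR_2-b-aR_2^2.$$

The functions $R_1=a/s-a'/s^2$ and $R_2=b/s+b'/s^2$ solve them up to $O(|s|^{-j})$ with $j=2$. For smooth coefficients, one more term gives $j=3$.

The substitution $X=\tilde X+R_1\tilde Y$, $Y=\tilde Y+R_2\tilde X$ diagonalizes the system up to the same error, with diagonal entries $-s+aR_2$ and $-bR_1$. In the strip, the boundary conditions then give

$$\exp\Big(\tau s-\int_0^\tau(aR_2+bR_1)\,d\xi\Big)=\frac{(q-R_1(0))(\rho-R_2(\tau))}{(1-qR_2(0))(1-\rho R_1(\tau))}+O(|s|^{-j}).\tag{A.1}$$

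Hence $e^{\tau s}=\rho q\,(1+k/s+O(|s|^{-2}))$ for a real constant $k$. By Rouché's theorem, the large eigenvalues are simple and equal $\mu_n-\sigma$, with $\mu_n$ as in (6).

We use the following result of [18]: the root vectors of a $2\times2$ Dirac-type operator with integrable potential and strictly regular boundary conditions form a Riesz basis of $L^2$. Separated conditions with $\rho q\ne0$ are strictly regular.

An eigenfunction $\psi$ of the transposed operator, with eigenvalue $s$, satisfies $\lambda_1\psi_1(\ell)=\rho\lambda_2\psi_2(\ell)$. Thus $\psi_2(\ell)\ne0$, and we can normalize it by $\lambda_2\psi_2(\ell)=1$. Integration by parts gives

$$\frac d{dt}\int z\cdot\psi\,dx=s\int z\cdot\psi\,dx+U.$$

This yields the scalar coordinates in (5), and the coordinate $w_0$ when $0$ is an eigenvalue. Gronwall's inequality for $|\psi|^2$ gives $\|\psi\|\asymp1$, since $\operatorname{Re}s$ is bounded. Collecting the remaining root vectors in $w_\flat$ proves the isomorphism and (a). The Hautus test gives the controllability in (b).

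The domain of the generator corresponds to the weights $n^2$ and lies between $H_0^1$ and $H^1$. For $r<1/2$, interpolation of either space with $L^2$ gives $H^r$ [19, Chapter 1]. This proves (c).

Finally, the functions $e^{-in\xi}$ are orthogonal on $(0,2\pi)$, and $\sum_{|n|>n_0}|d_n|^2$ is small for large $n_0$. This proves (d). ∎

**The plant of Theorem 2.** Here $j=3$, and $R_1,R_2$ vanish at both ends. Equation (A.1) becomes

$$2\pi(s-in)=\frac2s\int ab\,d\xi-\frac2{s^2}\int a'b\,d\xi+O(|n|^{-3}).$$

Take real parts, and use $\xi=2x$, $a=c_1/2$ and $b=c_2/2$. This gives

$$\operatorname{Re}\mu_n=\frac1{4\pi n^2}\int_0^\pi c_1'c_2\,dx+O(|n|^{-3}).\tag{A.2}$$

## References

[1] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[2] R. Vazquez, M. Krstic, and J.-M. Coron, "Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system," *Proc. IEEE CDC-ECC*, pp. 4937–4942, 2011.

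[3] J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[4] M. A. Davó, D. Bresch-Pietri, C. Prieur, and F. Di Meglio, "Stability analysis of a 2×2 linear hyperbolic system with a sampled-data controller via backstepping method and looped-functionals," *IEEE Trans. Automat. Control*, vol. 64, pp. 1718–1725, 2019.

[5] N. Espitia, "Observer-based event-triggered boundary control of a linear 2×2 hyperbolic systems," *Systems Control Lett.*, vol. 138, 104668, 2020.

[6] E. Somathilake, B. Rathnayake, and M. Diagne, "Output feedback periodic event-triggered and self-triggered boundary control of coupled 2×2 linear hyperbolic PDEs," arXiv:2404.02298.

[7] B. Rathnayake and M. Diagne, "Global exponential stabilization of 2×2 linear hyperbolic PDEs via dynamic event-triggered backstepping control," *Automatica*.

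[8] E. Somathilake and M. Diagne, "Observer-based performance-barrier event-triggered control of 2×2 linear hyperbolic PDEs," arXiv:2604.02508.

[9] T. Strecker, M. Cantoni, and O. M. Aamo, "Event-triggered boundary control of 2×2 semilinear hyperbolic systems," arXiv:2203.09061.

[10] L. Baudouin, S. Marx, S. Tarbouriech, and J. Valein, "Event-triggered boundary damping of a linear wave equation," arXiv:2303.00381.

[11] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069.

[12] H. Logemann, "Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback," *SIAM J. Control Optim.*, vol. 51, 2013.

[13] M. Wakaiki, "Strong stability of sampled-data Riesz-spectral systems," *SIAM J. Control Optim.*, vol. 59, 2021.

[14] M. Wakaiki, "Robustness of polynomial stability with respect to sampling," *ESAIM Control Optim. Calc. Var.*, vol. 29, 2023.

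[15] R. Dáger and E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures*. Springer, 2006.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, pp. 547–567, 1978.

[18] A. A. Lunyov and M. M. Malamud, "On the Riesz basis property of root vectors system for 2×2 Dirac type operators," *J. Math. Anal. Appl.*, vol. 441, pp. 57–103, 2016.

[19] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.
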